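# Matrix Completion with Arbitrary Data on a Random Pattern: A Polylogarithmic Approximation for All Concave Spectral Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global optimization of matrix completion with a concave spectral penalty, a family that runs from the nuclear norm through MC+ and $\ell_q$ to the rank. We assume that each entry of an $m\times n$ matrix is observed independently with a known probability $p\ge 1/N$, where $N=m+n$. The observed values are arbitrary and may be chosen after the pattern. With high probability over the pattern, every positive target for the training error is met by a single matrix whose penalty is within a factor $O(\log^6N)$ of the least possible. This holds simultaneously for all nondecreasing concave penalties that vanish at zero. For the rank alone we obtain the factor $O(\log^2N)$. In real arithmetic with exact SVDs, these matrices can be computed in expected time polynomial in $N$ and in the logarithm of the ratio of the data norm to the target. The main tool is NC-Impute with the log-penalty, combined with a rescaling of rows and columns. We also show that the simultaneous guarantee must lose a power of $\log N$ when $p=1/2$, and that exact optimization remains NP-hard on sparse random patterns.

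## 1 Introduction

In recommender systems and related applications, one observes entries $Y_{ij}$, $(i,j)\in\Omega$, of an $m\times n$ matrix and seeks a low-rank matrix that fits them. The training error and its best value at rank $r$ are

$$
\mathcal L(X)=\tfrac12\|\mathcal P_\Omega(Y-X)\|_F^2,\qquad \mathrm{opt}_r=\inf_{\mathrm{rank}(X)\le r}\mathcal L(X).
$$

Mazumder, Saldana and Weng (2018) consider the family of problems

$$
\underset{X}{\text{minimize}}\quad f(X)=\mathcal L(X)+\mathrm{Pen}(X),\qquad \mathrm{Pen}(X)=\sum_iP(\sigma_i(X)). \tag{1}
$$

Throughout, a *concave penalty* is a nondecreasing concave function $P$ on $[0,\infty)$ with $P(0)=0$. This covers the nuclear norm, the rank, and the MC+, SCAD, $\ell_q$ and log penalties. Their algorithm, NC-Impute, finds approximate stationary points of (1). They point out that these give only upper bounds on the optimum, and that the global methods available for sparse regression do not carry over. We ask how close an efficient algorithm can come to the global optimum.

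For general patterns the problem is hard. Exact completion is NP-hard at rank three (Peeters, 1996), and least squares fitting is NP-hard at rank one (Gillis and Glineur, 2011). Under a conjecture on graph coloring, Hardt et al. (2014) show that completion with bounded entries stays hard when the rank may be inflated by any constant. These reductions design the pattern. They leave open whether a random pattern alone makes approximation tractable.

Most positive results also restrict the data, by requiring it to be close to an incoherent low-rank matrix that is fixed before sampling. This line runs from Candès and Recht (2009) and Chen et al. (2020) to the sharp results of Hariri (2026), Yan et al. (2026) and Cai, Lu and You (2026). The closest work to ours is Kelner et al. (2023). Without incoherence, they recover 99% of the rows and columns of a fixed rank-$r$ matrix, with output rank $rN^{o(1)}$ and error governed by the Frobenius norm of the noise. The remaining rows and columns can carry almost all of the objective, so this does not give an approximation ratio for (1).

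For arbitrary data, known methods either incur an additive error proportional to the squared norm of the data (Musco, Musco and Woodruff, 2021) or need a structured pattern, such as one of low rank (Razenshteyn, Song and Woodruff, 2016; Woodruff and Yasuda, 2024). Mixed-projection methods and their relaxations give lower bounds on individual instances (Bertsimas, Cory-Wright and Pauphilet, 2022; Cory-Wright and Pauphilet, 2026). We know of no earlier polylogarithmic approximation for (1) with arbitrary data on a random pattern.

### 1.1 Contributions and Outline

Let each entry be observed independently with a known probability $p\ge1/N$. The first three results hold for all data at once, on an event of probability at least $1-N^{-2}$ that depends only on $\Omega$.

- For the log-penalty with suitable parameters, every stationary point with small leverage scores competes with every matrix of every rank (Proposition 6). A rescaled form of NC-Impute reaches an approximate stationary point of this kind for rescaled data (Proposition 5).
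- Given $r$ and $\delta>0$, we compute a matrix of rank $O(r\log^2N)$ with training error at most $\max\{\mathrm{opt}_r,\delta\}$ (Theorem 1). No observation is discarded, and the rank bound does not depend on $p$, $\delta$ or the data.
- Given $\ell>0$, we compute one matrix with training error at most $\ell$ that is optimal among such matrices, up to a factor $O(\log^6N)$, for every concave penalty (Theorem 2). A one-parameter path therefore approximates the whole family (1).
- For $p=1/2$, the factor in Theorem 2 cannot be smaller than $(\log N)^{1/2-o(1)}$. For the triangular pattern it cannot be smaller than $N^{1/2-o(1)}$ (Proposition 7). Exact optimization is NP-hard, under randomized reductions, on random patterns with $m=n$ and $p=n^{-1/10}$ (Proposition 8).

Section 2 develops the properties of random patterns. Section 3 describes and analyzes the algorithm. Section 4 proves the approximation guarantees and their limits. Section 5 concludes, and Section 6 contains two deferred proofs.

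**Notation:** Let $N=m+n\ge3$. The map $\mathcal P_\Omega$ sets the unobserved entries to zero, and $\mathcal P_\Omega^\perp=I-\mathcal P_\Omega$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. We put $e_k(X)=\sum_{i>k}\sigma_i(X)$. A *line* is a row or a column, and $X_{-S}$ is $X$ with the lines in $S$ set to zero. The letter $C$ denotes absolute constants whose value may change. Running times count real arithmetic operations, square roots, Gaussian samples and exact SVDs.

## 2 Low-Rank Matrices on a Random Pattern

We use only two properties of the pattern. Fix a sufficiently large absolute constant $C_0\ge1$.

**Definition 1.** The pattern $\Omega$ is *regular* at rate $p\in[1/N,1]$ if the following hold.

**(R1)** Any $s$ lines have at most $s(ps+5\log N)$ observed entries at their crossings.

**(R2)** If $K\ge1$, all rows of $A$ and $B$ have norm at most one, and $\|A\|_F^2,\|B\|_F^2\le K$, then

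$$
p\|AB'\|_F^2\le43\|\mathcal P_\Omega(AB')\|_F^2+C_0K\log^2N .
$$

**Proposition 1.** *If entries are observed independently with probability $p\ge1/N$, then $\Omega$ is regular with probability at least $1-N^{-2}$.*

*Proof.* See Section 6.1. ∎

Until Section 4.3 we assume that $\Omega$ is regular, and we put $\Lambda=96C_0\log^2N$.

### 2.1 Control from the Observed Entries

A low-rank matrix can be large and yet vanish on $\Omega$. We show that this can only happen on a few lines. Cohen et al. (2015) introduced the idea of reweighting a few rows to reduce coherence, and we use a two-sided version for the nuclear norm.

**Proposition 2.** *Let $\Delta$ be a matrix and $k\ge1$ an integer. Let $\eta>0$ satisfy $\eta\ge\sqrt{k/p}\,\|\mathcal P_\Omega\Delta\|_F+e_k(\Delta)$. There is a set $S$ of at most $\Lambda k/p$ lines with*

$$
\|\Delta_{-S}\|_F\le10\eta/\sqrt k,\qquad\|\Delta_{-S}\|_*\le11\eta .
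$$

*It can be found in time polynomial in $N$ and $\log(2+\|\Delta\|_*/\eta)$.*

*Proof.* Put $K=\Lambda k/(24p)$. If $24K\ge N$, take all lines. Otherwise give each line $a$ an integer counter $c_a\ge0$, initially zero, and form $\widetilde\Delta$ by multiplying each line of $\Delta$ by $2^{-c_a}$.

Write $\widetilde\Delta=AB'$ with $\|A\|_F^2=\|B\|_F^2=\|\widetilde\Delta\|_*$, and put $z=\|\widetilde\Delta\|_*+\eta$. Let $h_a$ be the squared norm of the row of $A$ or $B$ that belongs to line $a$, divided by $z$. Then $\sum_ah_a\le2$. Every factorization satisfies $\|AB'\|_*\le(\|A\|_F^2+\|B\|_F^2)/2$. Hence multiplying line $a$ by $t$ changes $\log z$ by at most $(t^2-1)h_a/2$.

Perform the following moves for as long as one is available:

- raise $c_a$ by one if $h_a>1/K$;
- lower $c_a$ by one if $c_a>0$ and $h_a\le1/(12K)$.

Each move decreases $\log z+\sum_ac_a/(4K)$ by at least $1/(8K)$. So there are at most $8K\log(1+\|\Delta\|_*/\eta)$ moves. At the end, every line in $S=\{a:c_a>0\}$ has $h_a>1/(12K)$, and therefore $|S|\le24K$.

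All $h_a$ are now at most $1/K$, so (R2) applies to $\sqrt{K/z}\,A$ and $\sqrt{K/z}\,B$. It gives

$$
\|\widetilde\Delta\|_F^2\le\frac{43}{p}\|\mathcal P_\Omega\Delta\|_F^2+\frac{z^2}{4k}\le\frac{43\eta^2}{k}+\frac{z^2}{4k}.
$$

Shrinking lines does not increase any singular value, so $z\le\sqrt k\|\widetilde\Delta\|_F+2\eta$. Substituting gives $\|\widetilde\Delta\|_F^2\le90\eta^2/k$, and then $\|\widetilde\Delta\|_*\le11\eta$. The result follows because $\Delta_{-S}=\widetilde\Delta_{-S}$. ∎

### 2.2 Patching and Rounding

Fitting $K$ lines exactly in the obvious way costs rank $K$. On a regular pattern it costs only about $pK$, which cancels the factor $1/p$ in Proposition 2.

**Proposition 3.** *Let $S$ be a set of at most $K$ lines and let $T$ be a matrix. In expected polynomial time one can find a matrix $W$ that vanishes outside these lines, equals $T$ at their observed entries, and satisfies*

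$$
\mathrm{rank}(W)\le C(pK+\log^2N),\qquad\|W\|_*\le C\sqrt K\,\|\mathcal P_\Omega T\|_F .
$$

*If $|T_{ij}|\le x_iy_j$ for nonnegative vectors $x,y$, the second bound can be replaced by $\|W\|_*\le C(pK+\log^2N)|x||y|$.*

We call $W$ a *patch* of $T$ on $S$.

*Proof.* The lines of $S$ form two disjoint rectangles, each with one side of size at most $K$. Consider one of them, say $I\times J$ with $|I|=s\le K$, and put $D=4(2ps+5\log N)$. Call a column *heavy* if it has more than $D$ observed entries in $I$. There are fewer than $s/2$ heavy columns, since otherwise $I$ and $\lceil s/2\rceil$ of them would violate (R1).

Let $q=\lceil100D\rceil$, and draw independent Gaussian vectors $g_i\in\mathbb R^q$, $i\in I$, with mean zero and covariance $I_q/q$. By the standard bounds on the singular values of Gaussian matrices, the following holds with probability at least $1/2$. All $|g_i|\le2$, and for each column $j$ that is not heavy, the vectors $g_i$ with $(i,j)\in\Omega$ have least singular value at least $1/2$. Redraw until this holds.

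For each such column, solve $\langle g_i,b_j\rangle=T_{ij}$ at its observed entries in $I$. The least-norm solution $b_j$ has norm at most twice the norm of those entries. This fits all columns that are not heavy by a piece of rank at most $q$ and nuclear norm at most $4\sqrt s\,\|\mathcal P_\Omega T\|_F$.

Now repeat on the rectangle formed by $I$ and the heavy columns, exchanging the roles of rows and columns. The parameter $s$ is at least halved each time, and the pieces have disjoint supports. Summing over the $O(\log N)$ pieces proves the first claim.

For the second claim, apply the construction to $T_{ij}/(x_iy_j)$, with $0/0=0$. Then $|b_j|\le2\sqrt D$. After rescaling by $x$ and $y$, each piece has nuclear norm at most $4\sqrt D\,|x||y|\le4D|x||y|$. ∎

We next combine patching with a Gaussian random projection to turn a nuclear norm bound into a rank bound.

**Proposition 4.** *Given a matrix $Z$, a radius $\rho>0$ and an integer $d\ge\log^2N$, one can find, in expected time polynomial in $N$ and $d$, a matrix $W$ with $\mathrm{rank}(W)\le Cd$, $\|W\|_*\le Cd\rho$ and*

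$$
\mathcal L(Z+W)\le\min_{\|H\|_*\le\rho}\mathcal L(Z+H)+C_1p\rho^2/d .
$$

*Here $C_1$ is an absolute constant.*

*Proof.* Put $K=\lceil d/p\rceil$. After $K$ steps, the Frank–Wolfe method gives $H$ with $\|H\|_*\le\rho$ whose value is within $8\rho^2/K$ of the minimum (Jaggi, 2013). Write $H=AB'$ with $\|A\|_F^2,\|B\|_F^2\le\rho$, and denote the rows of the factors by $a_i$ and $b_j$.

Let $S$ consist of the lines whose factor row has squared norm above $\rho/K$. Then $|S|\le2K$. Patch $H$ on $S$, using the second bound of Proposition 3 with $x_i=|a_i|$ and $y_j=|b_j|$. Outside $S$, use the entries of $A\Gamma\Gamma'B'$, where $\Gamma$ has $d$ columns and independent centered Gaussian entries of variance $1/d$. This defines $W$, which has rank at most $Cd$.

The error $\Xi=\mathcal P_\Omega(W-H)$ has mean zero and vanishes on $S$. Its other entries have variance at most $2|a_i|^2|b_j|^2/d$. Outside $S$, the vector $(K|a_i|^2/\rho)_i$ has entries in $[0,1]$ and sum at most $K$. It is therefore a convex combination of indicators of sets of size at most $K$, and the same holds for the columns. By (R1),

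$$
\mathbb E\|\Xi\|_F^2\le\frac2d\Big(\frac\rho K\Big)^2\,2K(2pK+5\log N)\le\frac{Cp\rho^2}{d}.
$$

Also $\mathbb E\|A\Gamma\Gamma'B'\|_*\le\rho$.

We have $\mathcal L(Z+W)=\mathcal L(Z+H)+\xi+\|\Xi\|_F^2/2$, where $\xi$ is a centered polynomial of degree at most two in $\Gamma$. Hypercontractivity gives $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$, and Hölder's inequality then gives $\mathbb P(\xi\le0)\ge1/324$. By Markov's inequality, the three events $\xi\le0$, $\|\Xi\|_F^2\le Cp\rho^2/d$ and $\|A\Gamma\Gamma'B'\|_*\le C\rho$ hold together with probability bounded away from zero. They can be checked, so we redraw until they hold. ∎

## 3 The Rescaled NC-Impute Algorithm

We fix the parameters

$$
\alpha=\frac1{200},\qquad\theta=\frac{\alpha^6p}{2\Lambda},\qquad\tau^2=\frac{100}\theta ,
$$

and use the log-penalty $F(X)=\sum_l\log(1+\sigma_l/\tau)$, which goes back to Fazel, Hindi and Boyd (2003). For $X=\sum_l\sigma_lu_lv_l'$, define

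$$
H(X)=\sum_l\frac{\sigma_l}{\sigma_l+\tau}u_lu_l',\qquad\kappa(X)=\mathrm{tr}\,H(X).
$$

We call $\kappa(X)$ the *effective rank*. The *leverage* $h_a$ of a row is the corresponding diagonal entry of $H(X)$, and the leverage of a column is defined from $H(X')$. The leverages of all lines sum to $2\kappa(X)$.

Write $X=X_1+X_2$, where $X_1$ carries the singular values above $\tau$. With $\kappa=\kappa(X)$,

$$
\mathrm{rank}(X_1)\le2\kappa,\qquad\|X_2\|_*\le2\kappa\tau,\qquad\|X_2\|_F^2\le2\kappa\tau^2. \tag{2}
$$

**Definition 2.** The matrix $X$ is a *flat stationary point* for the data $Y$ if all its leverages are at most $\theta$ and there is a matrix $G$ with

$$
\|G\|_2\le1/\tau,\qquad GX'=H(X),\qquad\|\mathcal P_\Omega(Y-X)-G\|_F\le1/\tau. \tag{3}
$$

Every exact stationary point of $\mathcal L+F$ satisfies (3). So does every interpolant of the data whose nonzero singular values are large enough, whatever its rank. The leverage condition excludes such spurious points.

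To enforce that condition, we give each line its own continuation parameter. Let $\mathcal S(Z)$ be the spectral thresholding operator of $F$, that is, the minimizer of $\frac12\|X-Z\|_F^2+F(X)$.

> **Algorithm 1: Rescaled NC-Impute**
>
> 1. Keep an integer counter $c_a\ge0$ for each line. The working data $\widetilde Y$ is $Y$ with each line multiplied by $2^{-c_a}$.
> 2. Start from $X=0$. Set the column counters to zero, and the row counters to the least integer $c\ge0$ with $4^{-c}\mathcal L(0)\le\theta$.
> 3. Set $X^{\rm old}\leftarrow X$, then $X\leftarrow\mathcal S(\mathcal P_\Omega\widetilde Y+\mathcal P_\Omega^\perp X^{\rm old})$ and $R\leftarrow\mathcal P_\Omega(\widetilde Y-X)$.
> 4. Carry out the first case that applies.
>    - (a) If $\|X-X^{\rm old}\|_F>1/\tau$, go to Step 3.
>    - (b) If a line has $h_a>\theta$, raise $c_a$ by one, halve that line of $X$, and go to Step 3.
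>    - (c) If a line has $c_a>0$ and $h_a+|R_a|^2\le\theta/12$, where $R_a$ is that line of $R$, lower $c_a$ by one, double that line of $X$, and go to Step 3.
>    - (d) Output $X$ and $S=\{a:c_a>0\}$.

### 3.1 Convergence Analysis

**Proposition 5.** *Algorithm 1 stops after at most $401+100mc$ thresholding steps. Its output is a flat stationary point for $\widetilde Y$. Moreover $|S|\le48\kappa(X)/\theta$ and $F(X)\le1+mc$.*

*Proof.* Let $\nu(ds)=2\tau\,ds/(\pi(s^2+\tau^2))$ on $(0,\infty)$. Then

$$
\log(1+\sigma/\tau)=\frac12\int\log(1+\sigma^2/s^2)\,\nu(ds),\qquad\frac\sigma{\sigma+\tau}=\int\frac{\sigma^2}{\sigma^2+s^2}\,\nu(ds).
$$

Multiplying a row $x_a$ of $X$ by $t$ changes $\log\det(I+X'X/s^2)$ by

$$
\log\big(1+(t^2-1)\,x_a'(X'X+s^2I)^{-1}x_a\big).
$$

Using $\log(1+z)\le z$ and integrating, we find that $F$ changes by at most $(t^2-1)h_a/2$. The same holds for columns.

Consider the nonnegative potential

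$$
\Psi=\tfrac12\|\mathcal P_\Omega(\widetilde Y-X)\|_F^2+F(X)+\frac\theta4\sum_ac_a .
$$

Initially $\Psi\le\theta(1+mc/4)$. Move (b) changes $\Psi$ by at most $-3\theta/8+\theta/4=-\theta/8$. Move (c) changes it by at most $\frac32(h_a+|R_a|^2)-\theta/4\le-\theta/8$.

The scalar penalty has second derivative at least $-\tau^{-2}$. By the descent inequality of Mazumder et al. (2018, Section 3.1), Step 3 therefore lowers $\Psi$ by at least $\frac12(1-\tau^{-2})\|X-X^{\rm old}\|_F^2$. In case (a) this exceeds $\theta/400$. Every pass except the last thus lowers $\Psi$ by at least $\theta/400$. This proves the bounds on the number of steps and on $F(X)$.

At the last pass, put $G=\mathcal P_\Omega\widetilde Y+\mathcal P_\Omega^\perp X^{\rm old}-X$. Thresholding preserves singular vectors. By the scalar optimality conditions, the singular values of $G$ equal $1/(\sigma_l+\tau)$ where $\sigma_l=\sigma_l(X)>0$, and are at most $1/\tau$ elsewhere. Also $R-G=\mathcal P_\Omega^\perp(X-X^{\rm old})$. This gives (3). All leverages are at most $\theta$ because (b) does not apply.

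Finally, (3) gives $|R_a|^2\le4/\tau^2=\theta/25$. Since (c) does not apply, every line in $S$ has $h_a>\theta/24$. The leverages sum to $2\kappa(X)$, which bounds $|S|$. ∎

### 3.2 Global Comparison for Flat Stationary Points

Loh and Wainwright (2015) control stationary points by showing that the curvature of the loss outweighs the concavity of the penalty. Here curvature is available only outside a set of lines that depends on the competitor. Small leverage ensures that no such set matters much.

**Proposition 6.** *Let $X$ be a flat stationary point for arbitrary data $Y$. For every $r\ge1$ and every matrix $M$ of rank at most $r$,*

$$
\mathcal L(X)+\tfrac12\kappa(X)\le\mathcal L(M)+2r .
$$

*Proof.* Put $\kappa=\kappa(X)$, $s=\kappa+r$, $\Delta=M-X$ and $R=\mathcal P_\Omega(Y-X)$. Let $x=\|\mathcal P_\Omega\Delta\|_F$ and $\omega=\sqrt{x^2+s}\ge1$. Then

$$
\mathcal L(X)-\mathcal L(M)=\langle R,\Delta\rangle-x^2/2. \tag{4}
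$$

*Step 1: the exceptional lines.* Let $k=\lceil s/\alpha^2\rceil$. By (2), $e_k(\Delta)\le2s\tau$. Proposition 2, with $\eta=\sqrt{k/p}\,x+2s\tau$, gives a set of lines $E$ such that $D=\Delta_{-E}$ satisfies

$$
\theta|E|\le\alpha^4s,\qquad\|D\|_F\le\frac{10x}{\sqrt p}+20\alpha\tau\sqrt s\le21\alpha\tau\omega. \tag{5}
$$

The matrix $R$ is supported on $\Omega$, and each of its lines has norm at most $2/\tau$. Hence $\langle R,\Delta-D\rangle\le2x\sqrt{|E|}/\tau\le\alpha\omega^2$. By (3) and (5), $\langle R-G,D\rangle\le21\alpha\omega^2$. Therefore

$$
\langle R,\Delta\rangle\le\langle G,D\rangle+22\alpha\omega^2. \tag{6}
$$

*Step 2: a projection that removes $M$.* Let $\Pi_1$ and $\Pi_2$ be the coordinate projections onto the rows and columns outside $E$, so that $D=\Pi_1\Delta\Pi_2$. Let $V$ be an orthonormal basis of the row space of $X_1$. The leverage bound gives

$$
\mathrm{tr}\,V'(I-\Pi_2)V\le2\theta|E|\le2\alpha^4s .
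$$

At most $2\alpha^2s$ eigenvalues of $V'(I-\Pi_2)V$ exceed $\alpha^2$. So the row space of $X_1$ has a subspace $\mathcal V$, of codimension at most $2\alpha^2s$, on which

$$
|(I-\Pi_2)v|\le\alpha|v|\le2\alpha|\Pi_2v|. \tag{7}
$$

Let $Q$ be the orthogonal projection onto

$$
\{z\in\mathrm{range}(\Pi_1):\ M'z=0,\ X_1'z\in\mathcal V\}.
$$

Then $\mathrm{rank}(\Pi_1-Q)\le r+2\alpha^2s\le2s$ and $QD=-QX\Pi_2$. Consequently

$$
D=-QX+(\Pi_1-Q)D+QX_1(I-\Pi_2)+QX_2(I-\Pi_2). \tag{8}
$$

*Step 3: the four terms.* Since $0\preceq H(X)\preceq I$,

$$
\langle G,QX\rangle=\mathrm{tr}\,QH(X)\ge\kappa-\theta|E|-\mathrm{rank}(\Pi_1-Q)\ge\kappa-r-\alpha\omega^2 .
$$

We bound the other three terms of (8) in nuclear norm. First,

$$
\|(\Pi_1-Q)D\|_*\le\sqrt{2s}\,\|D\|_F\le30\alpha\tau\omega^2 .
$$

The rows of $QX_1$ lie in $\mathcal V$, and $QX_1\Pi_2=-QD-QX_2\Pi_2$. By (2), (5) and (7),

$$
\|QX_1(I-\Pi_2)\|_*\le2\alpha\sqrt{2\kappa}\,\big(\|D\|_F+\|X_2\|_F\big)\le5\alpha\tau\omega^2 .
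$$

For the last term, write $X_2=U_2\Sigma_2V_2'$ and use $\sigma\le2\tau\sigma/(\sigma+\tau)$ for $\sigma\le\tau$. This gives

$$
\|X_2(I-\Pi_2)\|_*\le\|\Sigma_2^{1/2}\|_F\,\|(I-\Pi_2)V_2\Sigma_2^{1/2}\|_F\le\sqrt{2\kappa\tau}\sqrt{2\tau\theta|E|}\le\alpha\tau\omega^2 .
$$

As $\|G\|_2\le1/\tau$, we obtain $\langle G,D\rangle\le r-\kappa+37\alpha\omega^2$. Together with (4) and (6),

$$
\mathcal L(X)-\mathcal L(M)\le r-\kappa+59\alpha(x^2+\kappa+r)-x^2/2\le2r-\kappa/2 .\qquad∎
$$

## 4 Approximation Guarantees

### 4.1 The Rank-Constrained Problem

**Theorem 1.** *Let $\Omega$ be regular at a known rate $p$. For all data $Y$, every integer $r\ge1$ and every $\delta>0$, one can compute a matrix $A$ with*

$$
\mathrm{rank}(A)\le Cr\log^2N,\qquad\mathcal L(A)\le\max\{\mathrm{opt}_r,\delta\}.
$$

*The expected running time is polynomial in $N$ and $\log(2+\mathcal L(0)/\delta)$.*

*Proof.* We may assume $r\le N$ and $\delta<\mathcal L(0)$. It suffices to reach training error $\mathrm{opt}_r+\delta/N$. Indeed, fitting the row with the largest residual exactly adds at most one to the rank and multiplies the error by at most $1-1/N$.

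*Step 1: solutions at each scale.* For $\mu>0$, run Algorithm 1 on $Y/\sqrt\mu$. From its output $(X,S)$, define $\kappa_\mu=\kappa(X)$, $S_\mu=S$ and $X_\mu=\sqrt\mu\,X_{-S}$. Let $\bar X_\mu$ be $X_\mu$ plus a patch of $Y$ on $S_\mu$.

Shrinking the lines of the data and of a competitor $M$ by the same factors increases neither the rank nor the training error of $M$. The entries outside $S_\mu$ are not rescaled, and the patch has no residual. So Propositions 5 and 6 give

$$
\mathcal L(\bar X_\mu)+\mu\kappa_\mu/2\le\mathrm{opt}_r+2\mu r. \tag{9}
$$

By (2) and Propositions 3 and 5, we can write $\bar X_\mu=B_\mu+H_\mu$ with

$$
\mathrm{rank}(B_\mu)\le C\Lambda(\kappa_\mu+1),\qquad\|H_\mu\|_*\le2\kappa_\mu\tau\sqrt\mu .
$$

*Step 2: the choice of scale.* Try $\mu=\mathcal L(0),\mathcal L(0)/2,\dots$, and stop at the first $\mu$ for which $\mu\le\delta/(3rN)$ or $\kappa_{\mu/2}>80r$. At the initial scale, (9) gives $\kappa_\mu\le6r$. Hence $\kappa_\mu\le80r$ at the scale where we stop.

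Apply Proposition 4 with $Z=B_\mu$, $\rho=C_2r\tau\sqrt\mu$ and $d=\lceil C_3\Lambda r\rceil$, and let $A=B_\mu+W$. The constant $C_2\ge160$ is fixed in Step 3. Since $p\tau^2\le C\Lambda$, we can then choose $C_3$ so that $C_1p\rho^2/d\le\mu r/2$. The rank of $A$ is at most $C\Lambda r$.

If $\mu\le\delta/(3rN)$, comparison with $H_\mu$ gives $\mathcal L(A)\le\mathrm{opt}_r+3\mu r$, as required.

*Step 3: a jump in effective rank.* Otherwise put $\mu_1=\mu/2$ and $\kappa_1=\kappa_{\mu_1}>80r$. It suffices to exhibit $H$ with

$$
\|H\|_*\le\rho,\qquad\mathcal L(B_\mu+H)\le\mathrm{opt}_r-\mu_1r. \tag{10}
$$

If $H_\mu$ satisfies (10), we are done. If not, (9) at scale $\mu_1$ gives

$$
g:=\mathcal L(\bar X_\mu)-\mathcal L(\bar X_{\mu_1})\ge\mu_1\kappa_1/2-3\mu_1r\ge\mu_1\kappa_1/4\ge20\mu_1r .
$$

Let $T=\mathcal P_\Omega(\bar X_{\mu_1}-\bar X_\mu)$, $b=g+\|T\|_F^2/2$ and $t=10\mu_1r/b\le1/2$. Expanding the square and using (9),

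$$
\mathcal L(\bar X_\mu+tT)=\mathcal L(\bar X_\mu)-tb+\tfrac12t^2\|T\|_F^2\le\mathcal L(\bar X_\mu)-5\mu_1r\le\mathrm{opt}_r-\mu_1r .
$$

It remains to complete $T$ with small nuclear norm. Let $\Delta$ be $X_{\mu_1}-X_\mu$ with the lines of $S_\mu\cup S_{\mu_1}$ set to zero, and let $k=\lceil4\kappa_1\rceil$. We have

$$
\|\mathcal P_\Omega\Delta\|_F\le\sqrt{2b},\qquad e_k(\Delta)\le4\kappa_1\tau\sqrt\mu,\qquad\mu\kappa_1\le8b,\qquad\Lambda/p\le\tau^2 .
$$

So Proposition 2 applies with $\eta=C\tau\sqrt{\kappa_1b}$, and gives a set $E$ with $\|\Delta_{-E}\|_*\le C\tau\sqrt{\kappa_1b}$.

The matrix $T_0=T-\mathcal P_\Omega\Delta_{-E}$ is the restriction of $T$ to the lines of $E\cup S_\mu\cup S_{\mu_1}$. There are at most $C\tau^2\kappa_1$ such lines. This number bounds the rank of $T_0$, so $\|T_0\|_*\le C\tau\sqrt{\kappa_1b}$.

Take $H=H_\mu+t(\Delta_{-E}+T_0)$. Then $B_\mu+H$ agrees with $\bar X_\mu+tT$ on $\Omega$, and

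$$
\|H\|_*\le160r\tau\sqrt\mu+C\mu r\tau\sqrt{\kappa_1/b}\le C_2r\tau\sqrt\mu
$$

for an absolute constant $C_2$. This proves (10).

We use $O(\log(N\mathcal L(0)/\delta))$ scales, so the running time follows from Propositions 3–5. ∎

**Remark 1.** The bound on $F(X)$ in Proposition 5 and the norm bounds in Propositions 3 and 4 show that $\log(2+\|A\|_*/\sqrt{\mathcal L(0)})$ is also polynomially bounded.

### 4.2 All Concave Penalties at Once

Theorem 1 gives no useful control of the singular values of $A$, so its $\ell_q$ penalty may be far from optimal. We therefore combine its outputs across ranks, and replace each increment by a matrix of small nuclear norm with the same observed entries.

We need four facts about a concave penalty $P$:

- **(P1)** $\mathrm{Pen}(A+B)\le\mathrm{Pen}(A)+\mathrm{Pen}(B)$.
- **(P2)** If $\mathrm{rank}(W)\le k$ and $\|W\|_*\le ks$, then $\mathrm{Pen}(W)\le kP(s)$.
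- **(P3)** $P(\|X\|_*)\le\mathrm{Pen}(X)$.
- **(P4)** $kP(e_k(X)/k)\le\mathrm{Pen}(X)$ for every integer $k\ge1$.

Fact (P1) is Rotfel'd's inequality (Rotfel'd, 1967; Thompson, 1976). A jump of $P$ at zero only adds a multiple of the rank, which is also subadditive. Fact (P2) is Jensen's inequality, and (P3) is scalar subadditivity. For (P4), let $s=e_k(X)/k>0$. If $\sigma_k(X)\ge s$, the first $k$ singular values already contribute $kP(s)$. Otherwise $P(\sigma_i)\ge\sigma_iP(s)/s$ for all $i>k$, and we sum over these indices.

**Theorem 2.** *Let $\Omega$ be regular at a known rate $p$. For all data $Y$ and every $\ell>0$, one can compute a matrix $Z_\ell$ with $\mathcal L(Z_\ell)\le\ell$ such that*

$$
\sum_iP(\sigma_i(Z_\ell))\le C\log^6N\,\sum_iP(\sigma_i(X))
$$

*for every concave penalty $P$ and every $X$ with $\mathcal L(X)\le\ell$. The computation does not use $P$. Its expected running time is polynomial in $N$ and $\log(2+\mathcal L(0)/\ell)$.*

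*Proof.* If $\ell\ge\mathcal L(0)$, take $Z_\ell=0$. Otherwise fix $X$ with $\mathcal L(X)\le\ell$; the construction will not depend on it. Put $d_j=2^j\lceil\log^2N\rceil$.

*Step 1: a convex start.* Let $\rho_0=\sqrt{2\mathcal L(0)}-\sqrt{2\ell}$. Then $\|X\|_*\ge\rho_0$. Moreover, some multiple of $\mathcal P_\Omega Y$ has training error $\ell$ and nuclear norm at most $\sqrt N\rho_0$.

Apply Proposition 4 with $Z=0$, $d=d_0$ and $\rho=\rho_0,2\rho_0,\dots$, until its output $B_0$ has $\mathcal L(B_0)\le\ell+C_1p\rho^2/d_0$. This takes $O(\log N)$ trials and ends with $\rho\le2\|X\|_*$. Thus

$$
\mathrm{rank}(B_0)\le Cd_0,\qquad\|B_0\|_*\le Cd_0\|X\|_*,\qquad\mathcal L(B_0)-\ell\le Cp\|X\|_*^2/d_0. \tag{11}
$$

*Step 2: descent through the ranks.* Take $Z$ to be the rank-$d_j$ truncation of $X$, and $\rho=e_{d_j}(X)$, in Proposition 4. For an absolute integer $C_4$, this shows that

$$
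\ell_j:=\max\{\mathrm{opt}_{C_4d_j},\ell\}\le\ell+Cp\,e_{d_j}(X)^2/d_j. \tag{12}
$$

The bound is trivial if $e_{d_j}(X)=0$. By Theorem 1, followed by the exact fit of one more row, we can compute $A_j$ with $\mathrm{rank}(A_j)\le C\Lambda d_j$ and $\mathcal L(A_j)\le\ell_j-\ell/N$.

For $j=0,1,\dots$, proceed as follows.

- If $\mathcal L(B_j)\le\ell$, stop.
- Otherwise, if $\mathcal L(A_j)>\mathcal L(B_j)-\ell/N$, put $B_{j+1}=B_j$.
- Otherwise, move from $B_j$ toward $A_j$ until $\mathcal L$ first reaches either $\ell$ or its minimum on the segment. Call this point $B_{j+1}$.

In the last two cases $\ell\le\mathcal L(B_{j+1})\le\ell_j$. We have $\ell_j=\ell$ once $d_j\ge N$, so the process stops after $O(\log N)$ steps.

The increment $\Delta_j=B_{j+1}-B_j$ has rank at most $k_j=\lceil C\Lambda d_j\rceil$. The quadratic $\mathcal L$ is nonincreasing along this increment, and hence

$$
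\tfrac12\|\mathcal P_\Omega\Delta_j\|_F^2\le\mathcal L(B_j)-\mathcal L(B_{j+1})\le\mathcal L(B_j)-\ell. \tag{13}
$$

*Step 3: replacing the increments.* If $\Delta_j=0$, put $W_j=0$. Otherwise apply Proposition 2 with $k=k_j$ and $\eta=\sqrt{k_j/p}\,\|\mathcal P_\Omega\Delta_j\|_F>0$, obtaining a set $S$. Let $W_j$ be $(\Delta_j)_{-S}$ plus a patch of $\Delta_j$ on $S$. Then

$$
\mathcal P_\Omega W_j=\mathcal P_\Omega\Delta_j,\qquad\mathrm{rank}(W_j)\le C\Lambda^2d_j,\qquad\|W_j\|_*\le C\Lambda\sqrt{d_j/p}\,\|\mathcal P_\Omega\Delta_j\|_F .
$$

By (11)–(13), $\|W_0\|_*\le C\Lambda\|X\|_*$, and $\|W_j\|_*\le C\Lambda\,e_{d_{j-1}}(X)$ for $j\ge1$.

Define $Z_\ell=B_0+\sum_jW_j$. It agrees on $\Omega$ with the last $B_j$, so $\mathcal L(Z_\ell)\le\ell$. By (P2) and (P3),

$$
\mathrm{Pen}(B_0)+\mathrm{Pen}(W_0)\le C\Lambda^3P(\|X\|_*)\le C\Lambda^3\,\mathrm{Pen}(X).
$$

By (P2) and (P4), for $j\ge1$,

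$$
\mathrm{Pen}(W_j)\le C\Lambda^2d_{j-1}P\big(e_{d_{j-1}}(X)/d_{j-1}\big)\le C\Lambda^2\,\mathrm{Pen}(X).
$$

Summing with (P1) gives $\mathrm{Pen}(Z_\ell)\le C\Lambda^3\,\mathrm{Pen}(X)$.

It remains to check the cost of Proposition 2. When $\Delta_j\ne0$, it is a multiple of $A_j-B_j$. The training errors of $A_j$ and $B_j$ differ by at least $\ell/N$, and both are at most $CN\mathcal L(0)$. Thus

$$
\|\mathcal P_\Omega(A_j-B_j)\|_F\ge\frac{\ell}{CN^{3/2}\sqrt{\mathcal L(0)}} .
$$

Each $B_j$ is a convex combination of $B_0$ and earlier $A_i$. By Remark 1, $\log(2+\|\Delta_j\|_*/\eta)$ is therefore polynomially bounded. ∎

**Corollary 1.** *Let $\Omega$ be regular at a known rate, let $P\not\equiv0$ be a concave penalty that can be evaluated, and let $0<\varepsilon\le1$. Suppose $y=\|\mathcal P_\Omega Y\|_F>0$, and put $f_0=\min\{y^2/8,P(y/2)\}$. In expected time polynomial in $N$, $1/\varepsilon$ and $\log(y^2/f_0)$, one can compute $\hat X$ with*

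$$
f(\hat X)\le\inf_X\big\{(1+\varepsilon)\mathcal L(X)+C\log^6N\cdot\mathrm{Pen}(X)\big\}.
$$

*Proof.* Every $X$ has either $\|\mathcal P_\Omega X\|_F\le y/2$ or $\|X\|_*\ge y/2$. By (P3), $f(X)\ge f_0$. Compute $Z_\ell$ for $\ell=\mathcal L(0)(1+\varepsilon)^{-i}$, $i\ge0$, until $\ell\le\varepsilon f_0$, and keep the one with the smallest $f$.

If $\mathcal L(X)>\mathcal L(0)$, the candidate zero is at least as good as $X$. Otherwise the least grid value $\ell\ge\mathcal L(X)$ is at most $\mathcal L(X)+\varepsilon f(X)$, and Theorem 2 applies. ∎

**Remark 2.** NC-Impute never increases $f$. When it is started from $\hat X$, all its iterates retain the guarantee of Corollary 1.

### 4.3 Limits of Approximation

Call $Z$ an *$L$-approximation* if $\mathcal L(Z)\le\ell$ and both its rank and its nuclear norm are within a factor $L$ of the least possible at error $\ell$. The next result holds regardless of running time.

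**Proposition 7.** *(a) For the lower triangular $q\times q$ pattern, $q\ge2$, there are data and $\ell>0$ for which every $L$-approximation has $L\ge C^{-1}\sqrt{q/\log q}$.*

*(b) Let $m=n$ and $p=1/2$. With probability tending to one, there are data and $\ell>0$ for which every $L$-approximation has $L\ge C^{-1}\sqrt{\log N/\log\log N}$.*

*Proof.* (a) Put $Y_{ij}=2^{j-i}$ for $i\ge j$, and $\ell=2^{-2q-1}$. There is an exact completion of rank one. The completion by zeros has nuclear norm at most $2q$. So an $L$-approximation has rank at most $L$, has entries bounded by $2qL$, and is within $2^{-q}$ of each observed entry.

We may take $L$ to be an integer less than $q$. Let $s=\lfloor q/(L+1)\rfloor$. The principal submatrix on the indices $s,2s,\dots,(L+1)s$ is singular. Its diagonal entries are at least $1/2$, and its entries below the diagonal are at most $2^{1-s}$ in absolute value. Every permutation other than the identity uses an entry below the diagonal. Expanding the determinant gives

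$$
2^{-(L+1)}\le(L+1)!\;2^{1-s}(2qL)^L .
$$

Hence $s\le CL\log q$, which proves (a).

(b) Let $q=\lfloor\frac12\log_2n\rfloor$. A column has a prescribed pattern in the first $q$ rows with probability at least $n^{-1/2}$. With probability at least $1-qe^{-\sqrt n}$, some $q$ columns therefore form the triangular pattern in these rows. Place the data of (a) there, put zeros elsewhere, and repeat the argument. ∎

The relaxation of the rank in Theorem 1 also cannot be removed entirely.

**Proposition 8.** *Let $m=n$ and $p=n^{-1/10}$. Suppose that, for at least half of the random patterns, a polynomial-time algorithm computes $\mathrm{opt}_1$ to within $1/5$ for all data with entries in $\{0,1\}$, and that it reports failure on the other patterns. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* See Section 6.2. ∎

## 5 Conclusions and Discussions

On a random pattern, and with no assumption on the data, the problems (1) can be approximated efficiently within a polylogarithmic factor. Up to that factor, one path of solutions serves every concave penalty. These are guarantees for optimization. They make no claim about unobserved entries, which arbitrary data need not determine. The constants are large, and we have not tested the method numerically. Two questions remain open.

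- *The best factors.* At $p=1/2$, the best exponent of $\log N$ in Theorem 2 lies between $1/2$ and $6$. For the rank alone, our lower bounds do not exclude a constant factor.
- *Other patterns.* The proofs use only (R1) and (R2), and Proposition 7 shows that some condition on the pattern is needed. It would be useful to characterize the patterns that admit a simultaneous approximation.

## 6 Appendix

### 6.1 Proof of Proposition 1

*Property (R1).* A set of $s$ lines has at most $s^2/4$ crossings. A binomial variable with mean $\mu$ exceeds $x$ with probability at most $\exp((e-1)\mu-x)$. So a given set violates (R1) with probability at most $N^{-5s}$. A union bound gives total probability at most $2N^{-4}$.

*Property (R2).* This inequality is related to the optimistic rates for the max-norm in Foygel and Srebro (2011). We prove it by the PAC-Bayesian change of measure (see Catoni, 2007), applied at each scale of the entries.

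Let $t$ range over $2^{-1},\dots,2^{-J}$, where $J=\lceil\log_2N\rceil$, and put $q=\lceil Ct^{-2}\log N\rceil$. Let $\pi$ be the standard Gaussian law of $(U,V)\in\mathbb R^{m\times q}\times\mathbb R^{n\times q}$, with rows $u_i$ and $v_j$. Define

$$
E(U,V)=\{(i,j):|\langle u_i,v_j\rangle|/q\ge3t/4\}.
$$

For a fixed set $E$,

$$
\mathbb E_\Omega\exp\big(p|E|/2-|E\cap\Omega|\big)=\big(e^{p/2}(1-p+p/e)\big)^{|E|}\le1 .
$$

By Markov's inequality, with probability at least $1-JN^{-4}$,

$$
\mathbb E_\pi\exp\big(p|E|/2-|E\cap\Omega|\big)\le N^4\quad\text{for every }t .
$$

On this event, the Donsker–Varadhan inequality gives, for every law $\widetilde\pi$,

$$
\frac p2\,\mathbb E_{\widetilde\pi}|E|\le\mathbb E_{\widetilde\pi}|E\cap\Omega|+\mathrm{KL}(\widetilde\pi\,\|\,\pi)+4\log N. \tag{14}
$$

Take $A$ and $B$ as in (R2), and put $\Delta=AB'$. Let $\widetilde\pi$ be the law of $(U+A\Gamma,\,V+B\Gamma)$, where $\Gamma$ is an independent standard Gaussian matrix with $q$ columns. By convexity,

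$$
\mathrm{KL}(\widetilde\pi\,\|\,\pi)\le\tfrac12\mathbb E\big(\|A\Gamma\|_F^2+\|B\Gamma\|_F^2\big)\le qK .
$$

Under $\widetilde\pi$, the quantity $\langle u_i,v_j\rangle/q$ is an average of $q$ independent variables with mean $\Delta_{ij}$. Each is a product of two centered Gaussians of variance at most two. By Bernstein's inequality and the choice of $q$, the average deviates from $\Delta_{ij}$ by $t/4$ or more with probability at most $N^{-2}$.

Let $n(t)$ count the entries with $|\Delta_{ij}|\ge t$, and let $n_\Omega(t)$ count those among them that are observed. Then $\mathbb E_{\widetilde\pi}|E|\ge n(t)-1$ and $\mathbb E_{\widetilde\pi}|E\cap\Omega|\le n_\Omega(t/2)+1$. So (14) yields

$$
p\,n(t)\le2n_\Omega(t/2)+CKt^{-2}\log N. \tag{15}
$$

All entries of $\Delta$ lie in $[-1,1]$. For $|x|\le1$,

$$
x^2\le N^{-2}+4\sum_tt^2\,\mathbf 1(|x|\ge t),\qquad\sum_tt^2\,\mathbf 1(|x|\ge t/2)\le\tfrac{16}3x^2 .
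$$

Multiplying (15) by $4t^2$ and summing over $t$ gives

$$
p\|\Delta\|_F^2\le\tfrac{128}3\|\mathcal P_\Omega\Delta\|_F^2+CK\log^2N .
$$

This is (R2). The total failure probability is at most $(J+2)N^{-4}\le N^{-2}$. ∎

### 6.2 Proof of Proposition 8

Computing the independence number $\beta$ of a graph with maximum degree three is NP-hard (Garey, Johnson and Stockmeyer, 1976). Given such a graph on $q\ge4$ vertices, let $n=q^{10}$, so that $p=1/q$, and draw $\Omega$.

Identify the vertices with the first $q$ rows, and reserve $q^9$ columns for each vertex $j$. With probability at least $q^{-4}/4$, a given column is observed, within these rows, exactly at $j$ and its neighbors. So with probability tending to one, each vertex has such a column. Choose one and label it $j$. Put $Y_{jj}=1$ for each vertex, and set all other observed entries to zero.

For a matrix $uv'$, let $x_i=|u_iv_i|$ for $i\le q$ and $z=\sum_ix_i$. Let $A$ be the adjacency matrix of the graph. Since $u_i^2v_j^2+u_j^2v_i^2\ge2x_ix_j$,

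$$
2\mathcal L(uv')\ge q-2z+x'(I+A)x\ge q-2z+z^2/\beta\ge q-\beta .
$$

The middle step is the inequality of Motzkin and Straus (1965). Equality holds when $u$ and $v$ both indicate a maximum independent set. Hence $\mathrm{opt}_1=(q-\beta)/2$, and an estimate within $1/5$ determines $\beta$. A constant number of independent draws of $\Omega$ gives a bounded-error algorithm. ∎
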